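\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\yt}{\tilde y}
\newcommand{\rec}{|u^T\hat u_g|^2}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}

\begin{document}

\title{\textbf{Sharp Limits of Robust Loss Minimization for\\ Rank-One PCA of Heteroscedastic Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal Component Analysis (PCA) is easily dominated by its noisiest samples. A standard remedy replaces the squared distance in its cost function by a robust loss of that distance. This paper studies how much the remedy can achieve for a one-dimensional subspace in Gaussian noise whose variance differs across samples, as the numbers of samples and dimensions grow with ratio $c$. We consider global minimizers for fixed, nondecreasing, continuously differentiable losses that are not flat across the noise variances. If the signal variance is $\theta^2$ and the noise variances have a limiting density at most $\rho$, then no such loss gives an asymptotic squared inner product with the subspace above $\max(1/3,c\theta^2\rho)$. Both terms are sharp. For variances uniform on $[\delta,1]$, the best recovery over all these losses tends to $\min\{1,\max(1/3,c\theta^2)\}$ as $\delta\to0$, although the recovery by PCA of the normalized samples tends to one. For losses concave in the squared distance, a bound without the $1/3$ holds even for finitely many noise levels. We also show that, as one noise variance grows, the best power loss needs a signal variance logarithmic in it, and we find the constant.
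\end{abstract}

\section{Introduction}

A line can be fitted to samples $y_1,\dots,y_n\in\mathbb R^d$ by choosing a loss $g$ and solving
\begin{equation}\label{eq:cost}
\hat u_g\in\argmin_{\|w\|=1}\ \sum_{i=1}^n g\Big(\frac1d\min_{z\in\mathbb R}\|y_i-wz\|^2\Big).
\end{equation}
The choice $g(v)=v$ gives PCA. Losses that grow more slowly give robust variants, including least absolute deviations and other M-estimators \cite{ding,clarkson,overview}. Maximizing a Gaussian likelihood over a separate noise variance for each sample, as in the data term of \cite{alpcah}, leads to a logarithmic loss.

Heteroscedastic data give a reason to use such losses. Hong, Balzano and Fessler \cite{hbf16} computed the high-dimensional limit of the recovery by PCA when the noise variance differs across samples. They observed that the largest variance tends to control the result, and they proposed modifying the cost function so that noisy samples count for less. Later work treated subspaces of higher dimension \cite{hbf18} and found the optimal sample weights \cite{weights}. For Gaussian coefficients and finitely many noise levels, those weights attain the information-theoretic limit \cite{behne}.

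One might expect a good loss to reproduce good weights. In high dimensions the argument of $g$ in \eqref{eq:cost} is typically close to the noise variance $v_i$ of the sample, so a stationary point of \eqref{eq:cost} should resemble weighted PCA with weights $g'(v_i)$. Couillet \cite{couillet} proved an equivalence of this kind for robust estimators of scatter in a spiked model with sample-dependent noise levels. Recovery guarantees for \eqref{eq:cost} itself have mainly concerned inliers that lie on or near a subspace among outliers \cite{lerman,overview}. We are not aware of an earlier bound on heteroscedastic recovery that holds across all losses.

This paper shows that the expectation is false. For a one-dimensional subspace in Gaussian noise, there are distributions of noise variances under which normalizing the samples gives nearly perfect asymptotic recovery, while the global minimizer of \eqref{eq:cost} recovers at most $1/3$ for every fixed loss in the broad class defined below. The constant $1/3$ cannot be lowered for these distributions. The obstacle is that a loss can discount large residuals only by rewarding small ones, and the minimizer can collect this reward by turning towards a single sample. An extreme case is familiar: the likelihood with unconstrained variances degenerates when the fitted subspace contains a sample (see, e.g., \cite[App.~C]{ritscher}). We quantify the effect for general losses and then optimize over the loss.

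Section~\ref{sct:result} gives the model, the bounds, their sharpness and the asymptotic prediction behind them, with an example calculation. Section~\ref{sct:proof} contains the proofs. Section~\ref{sct:analysis} interprets the results, and Section~\ref{sct:discussion} discusses their scope.

\section{Main results}\label{sct:result}

We use the model of \cite{hbf16} with Gaussian noise and a general distribution of noise levels:
\begin{equation}\label{eq:model}
y_i=\theta u z_i+\eta_i\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where
\begin{itemize}
\item $\theta>0$ is fixed and $u\in\mathbb R^d$ is a unit vector,
\item the $z_i$ are i.i.d.\ from a fixed law that has mean zero and variance one and satisfies a log-Sobolev inequality,
\item the $\varepsilon_i\sim\mathcal N(0,I_d)$ are independent of each other and of the $z_i$, and
\item the variances $v_i=\eta_i^2$ are deterministic, their empirical distribution converges weakly to a law $\mu$ with compact support $V\subset(0,\infty)$, and every $v_i$ lies in $V$.
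\end{itemize}
We let $d\to\infty$ with $n/d\to c\in(0,\infty)$ before taking any other limit. Write $\nu=c\mu$ and $v_{\max}=\max V$. The setting of \cite{hbf16}, with $L$ noise levels, is $\mu=\sum_\ell p_\ell\delta_{\sigma_\ell^2}$.

A \emph{loss} is a continuous nondecreasing function $g$ on $[0,\infty)$, not depending on $d$, such that $g(0)=0$, $g$ is continuously differentiable on $(0,\infty)$, and $g'$ is not identically zero on $V$. The argument of $g$ is a squared distance, so the absolute deviation, Huber and Cauchy losses are all concave. The estimate $\hat u_g$ is any global minimizer in \eqref{eq:cost}, and its \emph{recovery} is $\rec$.

\begin{theorem}[Limits for all losses]\label{thm:bound}
In the model \eqref{eq:model}, the following hold almost surely.
\begin{enumerate}
\item[a)] Every concave loss satisfies
\[
\limsup\rec\le c\theta^2\sup_{v>0}\frac{\mu([0,v])}{v}.
\]
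\item[b)] If $\mu$ has a density bounded by $\rho$, then every loss satisfies
\[
\limsup\rec\le\max\big(1/3,\ c\theta^2\rho\big).
\]
\end{enumerate}
\end{theorem}

Our benchmark is \emph{normalized PCA}, the leading eigenvector of $\sum_i y_iy_i^T/\|y_i\|^2$. Its recovery converges almost surely to
\begin{equation}\label{eq:norm}
\max\Big(0,\ \frac{\theta^4H^2-c}{\theta^4H^2+\theta^2H}\Big),\qquad H=\int\frac{d\nu(v)}v .
\end{equation}
This is the formula for inverse variance weights in \cite{weights}, and it is rederived for our setting in Section~\ref{sct:props}.

\begin{theorem}[Sharpness]\label{thm:sharp}
Fix $c$ and $\theta$.
\begin{enumerate}
\item[a)] Let $p_\ell=1/L$ and $\sigma_\ell^2=\ell/L$ for $\ell=1,\dots,L$, so that the bound in Theorem~\ref{thm:bound}a is $c\theta^2$. Concave losses whose asymptotic recovery tends to one as $L\to\infty$ exist if and only if $c\theta^2\ge1$.
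\item[b)] Let $\mu$ be uniform on $[\delta,1]$ and let
\[
r_*=\min\{1,\max(1/3,\,c\theta^2)\}.
\]
For every $r<r_*$ and all sufficiently small $\delta$, some loss has $\liminf\rec\ge r$ almost surely. Hence the best asymptotic recovery over all losses tends to $r_*$ as $\delta\to0$.
\end{enumerate}
In both families, the recovery \eqref{eq:norm} of normalized PCA tends to one for all $c$ and $\theta$.
\end{theorem}

The power losses $g(v)=v^k/k$ need no tuning to the scale of the data. The next result shows how far they can reduce the influence of the largest noise variance.

\begin{theorem}[Power losses]\label{thm:power}
Fix $c$, $L\ge2$, positive proportions $p_1,\dots,p_L$ and variances $\sigma_1^2,\dots,\sigma_{L-1}^2$. Let $M=\sigma_L^2$ and $H_0=c\sum_{\ell<L}p_\ell/\sigma_\ell^2$. For every $\epsilon\in(0,1)$ and all sufficiently large $M$, the following hold almost surely.
\begin{enumerate}
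\item[a)] If $\theta^2H_0\le(1-\epsilon)\,e\log M$, then $\rec\to0$ for every exponent $k>0$.
\item[b)] If $\theta^2H_0\ge(1+\epsilon)\,e\log M$, then $\lim\rec\ge1-\epsilon$ for $k=1/\log M$.
\end{enumerate}
\end{theorem}

All three theorems rest on an asymptotic prediction for a general loss. Let $\omega=g'$, $a(v)=v\omega(v)$ and $\bar a=\max_Va>0$. For $x>\bar a$ define
\[
A(x)=1-\int\frac{a^2}{(x-a)^2}\,d\nu,\qquad
B(x)=1-\theta^2\int\frac{\omega}{x-a}\,d\nu,\qquad
\Lambda(x)=x+\int\frac{ax}{x-a}\,d\nu .
\]
These are the functions that describe weighted PCA with weights $\omega$ \cite{hbf16,weights}. Both $A$ and $B$ increase strictly to one, and $\Lambda'=A$. Values at $\bar a$ mean limits from the right. Let $\beta=\inf\{x>\bar a:B(x)\ge0\}$. With finitely many noise levels, $\beta>\bar a$ and $\beta$ is the largest real root of $B$.

A sample with $\|y\|^2/d=v$ whose squared cosine with the fitted line is $t$ lowers the cost by
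\[
f(v,t)=g(v)-g\big(v(1-t)\big).
\]
For $s\in[0,1]$ define
\begin{align*}
\Gamma(s)&=\sup\Big\{\sum_{j=1}^K f(v'_j,t_j):\ K\ge1,\ v'_j\in V,\ t_j\ge0,\ \sum_jt_j=s\Big\},\\
\Phi(s)&=\inf_{x>\beta}\{\Lambda(x)-sx\},\\
R(s)&=\begin{cases}\dfrac{A(\beta)-s}{\beta B'(\beta)}&\text{if }B(\beta)=0\text{ and }s<A(\beta),\\[2mm]0&\text{otherwise.}\end{cases}
\end{align*}
Here $s$ is the part of the squared norm of the estimate that is spent on individual samples. The gain from those samples is $\Gamma(s)$, and the gain from all the others is $\Phi(s)$.

\begin{theorem}[Asymptotic prediction]\label{thm:pred}
In the model \eqref{eq:model}, almost surely, the following holds for every loss. For each limit point $q$ of $\rec$, there is a maximizer $s$ of $\Phi+\Gamma$ on $[0,1]$ such that $q\le R(s)$, with equality if $\beta>\bar a$.
\end{theorem}

\noindent\textbf{Example calculation:} Take the parameters of the example in \cite{hbf16}, namely $c=5$, $\theta=2$, $p=(0.2,0.8)$ and $\sigma=(1,2)$, with the loss $g(v)=2\sqrt v$.
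\begin{enumerate}
\item At the two levels $\omega=(1,1/2)$ and $a=(1,2)$, so
\[
A(x)=1-\frac1{(x-1)^2}-\frac{16}{(x-2)^2},\qquad B(x)=1-\frac4{x-1}-\frac8{x-2}.
\]
\item The largest root of $B$ is $\beta=(15+\sqrt{153})/2\approx13.685$, and $A(\beta)\approx0.877$.
\item We have $\Gamma(s)\le4s$ and $\Phi(s)\le\Phi(0)-\beta s$, so the only maximizer is $s=0$.
\item The recovery converges to $R(0)\approx0.768$. PCA gives $0.705$ and normalized PCA gives $0.819$.
\end{enumerate}

\section{Proof of main results}\label{sct:proof}

Parts \ref{sct:gain}--\ref{sct:elim} prove Theorem~\ref{thm:pred}. They separate the few large inner products between the estimate and the samples from the many small ones, a device familiar from the study of empirical covariance matrices \cite{bourgain}. The parametrization by $x$ is the change of variables of \cite{hbf16}. Parts \ref{sct:props}--\ref{sct:power} optimize over the loss and prove Theorems~\ref{thm:bound}--\ref{thm:power}.

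\subsection{Rewrite the cost as a gain}\label{sct:gain}

Let $\yt_i=y_i/\sqrt d$ and $s_i(w)=(w^Ty_i)^2/\|y_i\|^2$. The estimate maximizes
\[
F(w)=\sum_i f\big(\|\yt_i\|^2,s_i(w)\big)
\]
over unit vectors. Put $h(v,t)=f(v,t)/t$ and $h(v,0)=a(v)$. For $t<1$ we have $h(v,t)=v\int_0^1g'(v-vtt')\,dt'$, and $g$ is continuous at zero, so $h$ is continuous on $(0,\infty)\times[0,1]$. Rescaling all the $t_j$ by a common factor in $\sum_jt_jh(v'_j,t_j)$ shows that $\Gamma$ is finite and continuous. Parts \ref{sct:gain}--\ref{sct:elim} use only the continuity of $h$ and the fact that $a=h(\cdot,0)$ is nonnegative and not identically zero on $V$, with $\omega=a/v$.

The log-Sobolev inequality makes the $z_i$ sub-Gaussian \cite{ledoux}. Standard tail bounds and the Borel--Cantelli lemma give, almost surely,
\[
\max_i\big|\|\yt_i\|^2-v_i\big|\to0,\qquad\max_i|u^T\yt_i|\to0,\qquad\max_{i\ne j}|\yt_i^T\yt_j|\to0,
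\]
and $\|\sum_i\yt_i\yt_i^T\|$ is eventually bounded by a constant. Hence $\sum_is_i(w)\le C$ for all unit $w$, and uniformly in $w$,
\begin{equation}\label{eq:F}
F(w)=\sum_is_i(w)\,h\big(v_i,s_i(w)\big)+o(1).
\end{equation}

For a set of indices $I$, let $W_I$ be the span of the projections of $y_i$, $i\in I$, onto $u^\perp$, and let $P_I$ be the orthogonal projection onto $W_I$. Fix $K$. Uniformly over $|I|\le K$, the Gram--Schmidt process gives an orthonormal basis $(u_i)_{i\in I}$ of $W_I$ with $u_i=y_i/\|y_i\|+o(1)$. Therefore, uniformly over such $I$ and unit $w$,
\begin{gather}
s_i(w)=(w^Tu_i)^2+o(1)\quad(i\in I),\qquad\|P_Iw\|^2=\sum_{i\in I}s_i(w)+o(1),\label{eq:P}\\
Q_I(w):=\sum_{j\notin I}\omega(v_j)(w^T\yt_j)^2=\sum_{j\notin I}a(v_j)s_j(w)+o(1).\label{eq:Q}
\end{gather}

\subsection{Solve a constrained quadratic problem}

On the triangle $\mathcal T=\{(q,s):q,s\ge0,\ q+s\le1\}$ define $\Psi(q,s)=\inf_{x>\bar a}J(x;q,s)$, where
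\begin{equation}\label{eq:J}
J(x;q,s)=\Lambda(x)-sx-qxB(x)=(1-q-s)x+\int\frac{(a+q\theta^2\omega)\,x}{x-a}\,d\nu .
\end{equation}
The second form shows that $J$ is nonnegative and convex in $x$, with $\partial_xJ\le A(x)$. As an infimum of affine functions, $\Psi$ is concave and upper semicontinuous. A finite concave function on a polytope is lower semicontinuous \cite[Thm.~10.2]{rockafellar}, so $\Psi$ is continuous.

\begin{lemma}\label{lem:quad}
Almost surely, for every $K$ and every continuous $\omega\ge0$ not identically zero on $V$,
\[
\max\{Q_I(w):\|w\|=1,\ u^Tw=m,\ P_Iw=\xi\}=\Psi(m^2,\|\xi\|^2)+o(1),
\]
uniformly over $|I|\le K$, $m\in\mathbb R$ and $\xi\in W_I$ with $m^2+\|\xi\|^2\le1$.
\end{lemma}

\noindent\emph{Proof.} First fix $\omega$, a deterministic sequence of sets $I$ of fixed size, the number $m$, and the coordinates of $\xi$ in the basis $(u_i)$. Write $q=m^2$, $s=\|\xi\|^2$ and $\tau=\sqrt{1-q-s}$, and suppose $\tau>0$. Condition on the samples in $I$.

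A feasible vector is $w=mu+\xi+\tau w'$, where $w'$ is a unit vector orthogonal to $u$ and $W_I$. The maximum is therefore $T^2$, where
\[
T=\max_{\|w'\|=1}\|b+\tau Zw'\|,\qquad b_j=\sqrt{\omega(v_j)}\,(mu+\xi)^T\yt_j,\qquad Z=d^{-1/2}\operatorname{diag}\big(\sqrt{a(v_j)}\big)\,G.
\]
Here $j\notin I$, and $G$ is a standard Gaussian matrix with $d-1-|I|$ columns that is independent of $b$. The $b_j$ are independent and centered, with variances $\{q\theta^2\omega(v_j)+(1-\tau^2)a(v_j)\}/d$ and fourth moments $O(d^{-2})$. Maximizing a quadratic function over a sphere has no duality gap \cite{stern}, so
\begin{equation}\label{eq:dual}
T^2=\inf_{\lambda>\|Z\|^2}\big\{\tau^2\lambda+b^T(\mathrm{Id}-ZZ^T/\lambda)^{-1}b\big\}.
\end{equation}

We use two classical limits, which hold in probability:
\[
\|Z\|^2\to\lambda_+:=\inf_{x>\bar a}\Lambda(x),\qquad
\frac1d\operatorname{tr}\big(\Lambda(x)-Z^TZ\big)^{-1}\to\frac1x\quad\text{if }x>\bar a\text{ and }A(x)>0.
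\]
They combine the limiting spectral equation \cite{sb95}, the description of its support \cite{sc95}, and convergence of the largest eigenvalue to the edge of that support \cite{bs98}. The last result requires $\max_{j\notin I}a(v_j)\to\bar a$, which holds because all $v_j$ lie in the support of $\mu$. The function $\Lambda$ maps $\{x>\bar a:A(x)>0\}$ onto $(\lambda_+,\infty)$.

Fix such an $x$ and let $\lambda=\Lambda(x)$. If $\zeta_j^T$ is row $j$ of $Z$ and $Z_j$ is $Z$ without that row, then
\[
\big[(\mathrm{Id}-ZZ^T/\lambda)^{-1}\big]_{jj}=\frac1{1-\zeta_j^T(\lambda-Z_j^TZ_j)^{-1}\zeta_j}=\frac{x}{x-a(v_j)}+o(1).
\]
The error is uniform in $j$, in probability, by concentration of Gaussian quadratic forms and because deleting a row changes the trace by $O(1)$. With probability tending to one, the variance given $Z$ of the quadratic form in \eqref{eq:dual} is $O(1/d)$. The expression in braces thus converges in probability to
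\[
\tau^2\Lambda(x)+\int\frac{\{q\theta^2\omega+(1-\tau^2)a\}\,x}{x-a}\,d\nu=J(x;q,s).
\]
The quadratic form is nonnegative and nonincreasing in $\lambda$. Hence only bounded $\lambda$ matter in \eqref{eq:dual}, and increasing $\lambda$ by $\epsilon$ increases the expression by at most $\epsilon$. Rounding $\lambda$ up to a fine finite grid in $(\lambda_+,\infty)$ shows that the infima converge. Since $\partial_xJ\le A$, the restriction to $A(x)>0$ does not change the infimum of $J$. Thus $T^2\to\Psi(q,s)$ in probability.

It remains to make this uniform. The variable $T$ is an $O(d^{-1/2})$-Lipschitz function of $(z_j,\varepsilon_j)_{j\notin I}$. By the log-Sobolev inequality, it deviates from its mean by any fixed amount with probability exponentially small in $d$ \cite{ledoux}. Its conditional law does not depend on the samples in $I$, and the convergence above holds along every sequence of sets. So the means converge uniformly in $I$.

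Take a union bound over the $O(n^K)$ sets and over a finite net of points $(m,\xi,\tau)$ with $\tau>0$. Since $T$ is $O(1)$-Lipschitz in $(m,\xi,\tau)$ and $\Psi$ is continuous, the lemma follows for the fixed $\omega$. Finally, the maximum is $O(1)$-Lipschitz in $\omega$ for the supremum norm, and therefore so is its limit. A countable dense set of weights gives the statement for all $\omega$ at once. \hfill$\square$

\subsection{Obtain a two-variable problem}\label{sct:two}

We show that $\max F$ converges to $F_*=\max_{\mathcal T}\{\Psi(q,s)+\Gamma(s)\}$ and locate the maximizers.

\medskip\noindent\textbf{Upper bound.} Fix $\epsilon>0$. For a unit vector $w$, the set $I=\{i:s_i(w)>\epsilon\}$ has at most $C/\epsilon$ elements. Let $\Delta_\epsilon=\sup_{v\in V,\,t\le\epsilon}|h(v,t)-a(v)|$, which tends to zero with $\epsilon$. By \eqref{eq:F}--\eqref{eq:Q} and Lemma~\ref{lem:quad}, uniformly in $w$,
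\begin{equation}\label{eq:upper}
F(w)\le\Psi\big((u^Tw)^2,\|P_Iw\|^2\big)+\Gamma\big(\|P_Iw\|^2\big)+C\Delta_\epsilon+o(1).
\end{equation}

\medskip\noindent\textbf{Lower bound.} Fix $(q,s)\in\mathcal T$ with $q+s<1$, and a finite family $(v'_j,t_j)$ with $\sum_jt_j=s$. Choose distinct indices $i_j$ with $v_{i_j}\to v'_j$. Let $I$ be their set and let $\xi=\sum_j\sqrt{t_j}\,u_{i_j}$.

For $0<\epsilon<\bar a$, let a superscript $\epsilon$ indicate that $a$ is replaced by $a^\epsilon=\min(a,\bar a-\epsilon)$ and $\omega$ by $a^\epsilon/v$. The function $a^\epsilon$ attains its maximum on a set of positive $\nu$-measure. So $J^\epsilon(\cdot\,;q,s)$ diverges at both ends of $(\bar a-\epsilon,\infty)$ and has a minimizer $x_*>\bar a-\epsilon$.

Let the unit vector $w$ maximize $Q_I^\epsilon$ subject to $u^Tw=\sqrt q$ and $P_Iw=\xi$. Apply Lemma~\ref{lem:quad} to $I$ and to $I\cup\{j\}$. Uniformly over $j\notin I$,
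\begin{align*}
\Psi^\epsilon(q,s)+o(1)=Q_I^\epsilon(w)
&\le J^\epsilon\big(x_*;q,s+s_j(w)\big)+(\bar a-\epsilon)s_j(w)+o(1)\\
&=\Psi^\epsilon(q,s)-(x_*-\bar a+\epsilon)\,s_j(w)+o(1).
\end{align*}
Hence $\max_{j\notin I}s_j(w)\to0$, and \eqref{eq:F}--\eqref{eq:Q} give
\[
F(w)=\sum_jf(v'_j,t_j)+Q_I(w)+o(1)\ge\sum_jf(v'_j,t_j)+\Psi^\epsilon(q,s)+o(1).
\]
Because $a^\epsilon\ge(1-\epsilon/\bar a)a$, the lemma gives $\Psi^\epsilon\ge(1-\epsilon/\bar a)\Psi$. Let $\epsilon\to0$, optimize over the family, and use continuity on $\mathcal T$. This yields $\liminf\max F\ge F_*$.

\medskip Now suppose $\rec\to q$ along a subsequence. Apply \eqref{eq:upper} to $\hat u_g$, let $\epsilon\to0$, and use compactness. There is then an $s$ such that $(q,s)$ maximizes $\Psi+\Gamma$ on $\mathcal T$.

\subsection{Eliminate one variable}\label{sct:elim}

Fix $s$. To finish the proof of Theorem~\ref{thm:pred}, we show that $\max_q\Psi(q,s)=\Phi(s)$, and that every maximizing $q$ is at most $R(s)$, with equality if $\beta>\bar a$. Note that $B(\beta)\ge0$, and that $B(\beta)=0$ if $\beta>\bar a$. Also, $\Lambda(\bar a)$ and $B'(\bar a)$ are finite whenever $A(\bar a)$ is finite.

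\medskip\noindent\textbf{Case 1: $B(\beta)=0$ and $s<A(\beta)$.} Here $\Phi(s)=\Lambda(\beta)-s\beta=J(\beta;q,s)$ for every $q$. Thus $\Psi(q,s)\le\Phi(s)$, with equality exactly when $\beta$ minimizes the convex function $J(\cdot\,;q,s)$. Its derivative there is
\begin{equation}\label{eq:deriv}
\partial_xJ(\beta;q,s)=A(\beta)-s-q\beta B'(\beta).
\end{equation}
So equality holds exactly for $q=R(s)$ if $\beta>\bar a$, and exactly for $q\le R(s)$ if $\beta=\bar a$. The value $q=R(s)$ is feasible because $A(\beta)<1$ and
\begin{equation}\label{eq:one}
\beta B'(\beta)=\theta^2\int\frac{\beta\omega}{(\beta-a)^2}\,d\nu\ge\theta^2\int\frac\omega{\beta-a}\,d\nu=1 .
\end{equation}

\medskip\noindent\textbf{Case 2: all other cases.} If $s=1$, then $q=0$ and $\Psi(0,1)=\int a\,d\nu=\Phi(1)$. If $s<1$, let $x_0\ge\bar a$ minimize $\Lambda(x)-sx$. Either $\beta=\bar a$ or $s\ge A(\beta)$, so $x_0\ge\beta$. Therefore $\Psi(0,s)=\Phi(s)$ and
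\[
\Psi(q,s)\le J(x_0;q,s)=\Phi(s)-qx_0B(x_0).
\]
If $B(x_0)>0$, this excludes every $q>0$. If $B(x_0)=0$, then $x_0=\beta$ and $A(\beta)=s$. In that case \eqref{eq:deriv} is negative for $q>0$, so the displayed inequality is strict. The only maximizer is thus $q=0=R(s)$. This proves Theorem~\ref{thm:pred}.

\subsection{Find useful properties of the prediction}\label{sct:props}

\noindent\textbf{Property 1.} Since $\Lambda'=A$ is increasing, $\Phi(s)\le\Lambda(\beta)-\beta s$, with equality for $s\le A(\beta)$. Suppose that $\beta>\bar a$, $A(\beta)>0$, and $f(v,t)\le\gamma t$ on $V\times[0,1]$ for some $\gamma<\beta$. Then $s=0$ is the only maximizer of $\Phi+\Gamma$, so the recovery converges to $R(0)$.

Normalized PCA maximizes $F$ with $f(v,t)=t$, and Parts \ref{sct:gain}--\ref{sct:elim} apply to this gain. Whenever $a=1$ on $V$,
\begin{equation}\label{eq:white}
\beta=1+\theta^2H,\qquad A(\beta)=1-\frac c{\theta^4H^2},\qquad\beta B'(\beta)=1+\frac1{\theta^2H}.
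\end{equation}
Taking $\gamma=1$, and noting that $R\equiv0$ if $A(\beta)\le0$, gives \eqref{eq:norm}.

\medskip\noindent\textbf{Property 2.} Let $g$ be concave. Then $f(v,\cdot)$ is convex and vanishes at zero, so $f(v,t)\le(t/s)f(v,s)$ for $0<t\le s$. It follows that $f(v,t)\le g(v_{\max})t$, and that $\Gamma(s)=\max_Vf(v,s)$ is convex. If the recovery has a positive limit point, then $\Phi+\Gamma$ has a maximizer in $[0,A(\beta))$. Since $\Phi+\Gamma$ is convex on $[0,A(\beta)]$, the point $s=0$ is then also a maximizer.

\medskip\noindent\textbf{Property 3.} Any maximizer $s<A(\beta)$ must do as well as a line through a noisiest sample. We have $\Phi(1)=\int a\,d\nu$, $\Gamma(1)\ge g(v_{\max})$ and $\Phi(s)=\Lambda(\beta)-\beta s$. Hence
\begin{equation}\label{eq:budget}
g(v_{\max})\le\beta+\int\frac{a^2}{\beta-a}\,d\nu+\Gamma(s)-\beta s .
\end{equation}

\subsection{Bound the recovery of every loss}\label{sct:bound}

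We prove Theorem~\ref{thm:bound}. Let $q>0$ be a limit point of the recovery, and let $s$ be given by Theorem~\ref{thm:pred}. Then $B(\beta)=0$ and $s<A(\beta)$. Dividing $g$ by $\beta$ changes neither the estimate, nor $R$, nor the maximizers of $\Phi+\Gamma$. So assume $\beta=1$, and hence $a\le1$ on $V$. Let $D=1-A(1)$.

By the Cauchy--Schwarz inequality,
\[
1=\Big(\theta^2\int\frac\omega{1-a}\,d\nu\Big)^2\le B'(1)\cdot\theta^2\int\omega\,d\nu .
\]
This bound and \eqref{eq:budget}, with $a^2/(1-a)\le a^2/(1-a)^2$, give
\begin{align}
q\le R(s)&\le(1-D-s)\,\theta^2\int\omega\,d\nu,\label{eq:need}\\
g(v_{\max})&\le1+D+\Gamma(s)-s.\label{eq:have}
\end{align}
By \eqref{eq:need}, good recovery requires large weights. But the weights are the derivative of the loss, and \eqref{eq:have} limits their integral.

\medskip\noindent\textbf{Concave losses.} Let $\kappa=\theta^2\sup_v\nu([0,v])/v$. By Property 2 and $R(s)\le R(0)$, we may take $s=0$. Since $\omega$ is nonincreasing, each set $\{v\in(0,v_{\max}]:\omega(v)>t\}$ is empty or an interval with left endpoint zero. Its measure under $\theta^2\nu$ is at most $\kappa$ times its length. Integrating over $t$ gives $\theta^2\int\omega\,d\nu\le\kappa g(v_{\max})$. Therefore
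\begin{equation}\label{eq:concave}
q\le R(0)\le\kappa(1-D)(1+D)\le\kappa .
\end{equation}

\medskip\noindent\textbf{General losses.} Let $\kappa=c\theta^2\rho$ and suppose $q>1/3$. We must show that $q\le\kappa$. Put $b=A(1)-s$. By \eqref{eq:one}, $b\ge q>1/3$, and so $s<2/3$.

For $v\in V$ and $t\le b$ we have $\Phi(s+t)=\Phi(s)-t$ and $\Gamma(s+t)\ge\Gamma(s)+f(v,t)$. Since $s$ is a maximizer,
\[
f(v,t)\le t\qquad\text{for all }v\in V\text{ and }t\le b .
\]
A family with $\sum_jt_j=s$ has at most one $t_j$ above $b$, because $s<2b$. Hence there are $v_0\in V$ and $t_0\in[0,s]$ with
\[
\Gamma(s)-s\le\max_{v\in V,\ 0\le t\le s}\{f(v,t)-t\}=f(v_0,t_0)-t_0 .
\]
Let $E=[v_0(1-t_0),v_0]$, so that $f(v_0,t_0)=\int_E\omega\,dv$. By \eqref{eq:have}, the integral of $\omega$ over $[0,v_{\max}]\setminus E$ is at most $1+D-t_0$. On $V\cap E$ we have $\omega(v)\le1/v$. Since $-t-\log(1-t)$ is increasing,
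\[
\int_V\omega\,dv\le1+D-t_0-\log(1-t_0)\le1+D-s-\log(1-s).
\]
Put $y=1-s\in(D,1]$. Using \eqref{eq:need}, the density bound, and $-y\log y\le1-y$, we conclude that
\[
q\le\kappa(y-D)(y+D-\log y)\le\kappa(y^2-y\log y)\le\kappa(y^2+1-y)\le\kappa .
\]
This proves Theorem~\ref{thm:bound}.

\subsection{Construct losses that attain the bounds}\label{sct:construct}

We prove Theorem~\ref{thm:sharp}. In part a, put $\delta=1/L$. In both parts $V\subset[\delta,1]$ and $H>c\log(1/\delta)$, so \eqref{eq:norm} tends to one as $\delta\to0$.

\medskip\noindent\textbf{A logarithmic loss.} Define the concave loss
\begin{equation}\label{eq:log}
g_0(v)=\begin{cases}v/\delta&v\le\delta,\\1+\log(v/\delta)&v>\delta.\end{cases}
\end{equation}
It has $a=1$ on $V$, so \eqref{eq:white} holds. If $c\theta^2\ge1$, then $\beta>1+\log(1/\delta)=g_0(1)$. By Properties 1 and 2, its recovery converges to \eqref{eq:norm} for small $\delta$. If $c\theta^2<1$, Theorem~\ref{thm:bound}a keeps every concave loss at or below $c\theta^2$ in part a. This proves part a.

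For part b, let $\mu$ be uniform on $[\delta,1]$. We give one construction for each term in $r_*$.

\medskip\noindent\textbf{A loss that approaches $1/3$.} Fix $0<\epsilon<1/12$. Let $\chi$ be smooth and nondecreasing, equal to zero below $(2/3-2\epsilon)\delta$ and to one above $(2/3-\epsilon)\delta$. Take
\[
g=g_0+S\chi,\qquad S=g_0(1).
\]
Again $a=1$ on $V$, so \eqref{eq:white} holds.

The step $S\chi$ contributes at most $S$ to $f(v,t)$, and contributes nothing unless $t>1/3+\epsilon$. A family has at most two such entries. If it has at most one, its total gain is at most $2S$, because $g_0$ contributes at most $S$ by Property 2. If it has two, then all its entries are below $2/3$, and $g_0$ contributes at most $-\log(1-t)\le2t$ for an entry $t$. Thus $\Gamma\le2S+2$ everywhere.

Two entries with $v=\delta$ and $t=1/3+2\epsilon$ show that $\Gamma(s_0)\ge2S$ for $s_0=2/3+4\epsilon$. For small $\delta$ we have $s_0\le A(\beta)$. By Property 1, any maximizer $s$ then satisfies $-\beta s+2S+2\ge-\beta s_0+2S$, that is, $s\le s_0+2/\beta$. Since $\beta>\bar a$, Theorem~\ref{thm:pred} gives
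\[
\liminf\rec\ge R(s_0+2/\beta).
\]
By \eqref{eq:white}, the right side tends to $1/3-4\epsilon$ as $\delta\to0$.

\medskip\noindent\textbf{A loss that approaches $\min(1,c\theta^2)$.} Fix $0<r<r'<\min(1,c\theta^2)$. Let $\varphi$ be continuous and supported in $[0,1]$, with $0\le\varphi\le1-r'$, and let $m_k=\int\varphi/(1-\varphi)^k$. As $\varphi$ approaches $(1-r')\mathbf 1_{[0,1]}$ in $L^1$, both $m_0/m_1$ and $m_1/m_2$ approach $r'$. So we can fix $\varphi$ with
\[
m_1/m_2>r,\qquad\gamma_0:=m_0/(c\theta^2m_1)<1 .
\]
Let $N$ be a large integer, let $\delta<e^{-N-1}$, and put $\kappa=c\theta^2/(1-\delta)$ and $b=1/(\kappa Nm_1)$. For large $N$ we have $b<1$. Define the loss by
\[
a(v)=\sum_{j=1}^N\varphi\Big(\frac{\log(1/v)-j}{b}\Big),\qquad g(v)=\int_0^v\frac{a(t)}t\,dt .
\]
The $N$ bumps are disjoint and lie in $V$. Substituting $\log(1/v)$ for $v$ in the integrals gives
\[
B(1)=1-\kappa Nbm_1=0,\qquad B'(1)=\frac{m_2}{m_1},\qquad
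1-A(1)\le\frac{\kappa bm_2}{\theta^2}\sum_{j=1}^Ne^{-j}\le\frac{m_2}{\theta^2Nm_1}.
\]
Thus $\beta=1>\bar a$, and $R(0)>r$ for large $N$.

It remains to check the condition on $f$ in Property 1. Write $t=1-e^{-T}$. Then $f(v,t)$ is the integral of $a$ over a window of length $T$ on the logarithmic scale. The bumps have equal integrals, which sum to $Nbm_0\le\gamma_0$, and the window meets at most $T+2$ of them. Therefore
\[
f(v,t)\le\min\big\{(1-r')T,\ (T+2)/N,\ \gamma_0\big\}.
\]
Fix $\gamma$ with $\max(1-r',\gamma_0)<\gamma<1$. The first term is at most $\gamma t$ for $T$ below some $T_0>0$. The third is at most $\gamma t$ for $T$ above some $T_1<\infty$. The second is at most $\gamma t$ on $[T_0,T_1]$ once $N$ is large. None of the requirements on $N$ depends on $\delta$. So the recovery converges to $R(0)>r$ for all small $\delta$.

The two constructions and Theorem~\ref{thm:bound}b, with $\rho=1/(1-\delta)$, prove part b.

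\subsection{Optimize the exponent}\label{sct:power}

We prove Theorem~\ref{thm:power}. Let $v_*=\max_{\ell<L}\sigma_\ell^2$ and take $M>v_*$. For $g(v)=v^k/k$ we have $a(v)=v^k$, $\bar a=M^k$ and $\beta>\bar a$. The equation $B(\beta)=0$ gives
\begin{equation}\label{eq:betarange}
\beta-\bar a\le\theta^2\int\omega\,d\nu\le\beta .
\end{equation}
Let $U_k=\bar a^{-1}\int\omega\,d\nu=\int(v/M)^kv^{-1}\,d\nu$, which is nonincreasing in $k$.

For part a, suppose that the recovery has a positive limit point. Then $A(\beta)>0$, so $\beta-\bar a>\bar a\sqrt{cp_L}$, and \eqref{eq:betarange} gives
\begin{equation}\label{eq:poly}
\theta^2U_k\ge\sqrt{cp_L}.
\end{equation}
Let $k_0=\epsilon/(2+2\sqrt c)$. If $k\ge k_0$, then $U_k\le H_0(v_*/M)^{k_0}+c/M$. So $\theta^2$ is at least a constant multiple of $M^{k_0}$, uniformly in $k$.

If $k<k_0$, then the loss is concave, and \eqref{eq:budget} holds with $s=0$ by Property 2. The Cauchy--Schwarz inequality and $A(\beta)>0$ give $\int a^2/(\beta-a)\,d\nu\le\bar a\sqrt c$. Hence $\bar a/k\le\beta+\bar a\sqrt c$, and by \eqref{eq:betarange},
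\[
\theta^2kU_k\ge1-k(1+\sqrt c)\ge1-\epsilon/2 .
\]
Since $ke^{-kT}\le1/(eT)$ for $T>0$, we also have
\[
kU_k\le\frac{H_0}{e\log(M/v_*)}+\frac cM .
\]
In both ranges of $k$, it follows that $\theta^2H_0>(1-\epsilon)e\log M$ once $M$ exceeds a bound independent of $k$. This proves part a.

For part b, take $k=1/\log M$. Then $\bar a=e$, $g(M)=e\log M$ and $\int\omega\,d\nu\to H_0$. For large $M$ the loss is concave, and $\beta>g(M)$ by \eqref{eq:betarange}. Moreover $A(\beta)\ge1-ce^2/(\beta-e)^2$ and $\beta B'(\beta)\le\beta/(\beta-e)$. By Properties 1 and 2, the recovery converges to $R(0)$, which tends to one as $M\to\infty$ uniformly over the stated range of $\theta$.

\section{Qualitative analysis}\label{sct:analysis}

\subsection{Dependence on the spread of the noise variances}

Order the noise levels increasingly. Normalized PCA is governed by the sum $\sum_\ell p_\ell/\sigma_\ell^2$, whereas Theorem~\ref{thm:bound}a limits concave losses through the maximum
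\[
\max_\ell\frac{p_1+\dots+p_\ell}{\sigma_\ell^2}.
\]
These are the $L^1$ norm and the weak $L^1$ norm of the inverse noise variance. They differ when the information is spread over many scales of noise. Weights add up the contributions of all scales. A loss that uses all scales also adds up a reward from each of them when the line passes through one noisy sample.

The gap opens logarithmically in the range of the variances. In Theorem~\ref{thm:sharp}a with $c=2$, $\theta^2=1/4$ and $L=10^4$, normalized PCA has asymptotic recovery $0.76$, and no concave loss exceeds $0.5$.

\subsection{Dependence on the shape of the loss}

The loss \eqref{eq:log} satisfies $g_0(v)=\min_{\eta^2\ge\delta}\{\log(\eta^2/\delta)+v/\eta^2\}$. It therefore gives the joint maximum likelihood estimate when the coefficients and variances are unknown parameters and the smallest variance is known. In the setting of Theorem~\ref{thm:sharp}a, its recovery tends to one if $c\theta^2\ge1$. If $c\theta^2<1$, its asymptotic recovery is exactly zero for all large $L$. Indeed, a positive limit point would force $R(0)\le c\theta^2$ by \eqref{eq:concave}, whereas $R(0)\to1$ by \eqref{eq:white}. So a correct lower bound on the variances makes the likelihood bounded, but it need not make its maximizer useful.

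The constant $1/3$ comes from a nonconcave loss that overfits on purpose. A step in the loss pays the estimate to spend just over one third of its squared norm on each of two samples. Passing through one sample would give up one of the two payments, and too little norm remains to earn a third. The remaining part goes to the signal. Theorem~\ref{thm:bound}b shows that no other shape does better when $c\theta^2\rho\le1/3$.

\subsection{Dependence on the largest noise variance}

In the setting of Theorem~\ref{thm:power}, inequality \eqref{eq:poly} shows that PCA needs $\theta^2$ at least of order $M$, and least absolute deviations needs at least order $\sqrt M$. Lowering the exponent weakens this constraint. However, the reward for passing through a noisiest sample is $M^k/k$, which cannot fall below $e\log M$. Thus the influence of the largest variance observed in \cite{hbf16} persists for every power loss, although it can be reduced to a logarithm. By \eqref{eq:norm}, the threshold for normalized PCA stays below $\sqrt c/H_0$ for all $M$.

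\section{Discussion and extensions}\label{sct:discussion}

We have bounded what can be gained by changing the loss in the PCA cost function, for a one-dimensional subspace in heteroscedastic Gaussian noise. For uniformly distributed variances, we found the best recovery exactly in the limit of a wide range. When $c\theta^2<1$, it is strictly below the recovery obtained by normalizing the samples.

The bounds also cover a common form of tuning from the data. Suppose that the loss is $g(\cdot/t_d)$, where $t_d$ is chosen from the data in a fixed compact subset of $(0,\infty)$ on which each $g(\cdot/t)$ is a loss. Along a subsequence $t_d\to t$, and the functions $h$ converge locally uniformly. The estimate then maximizes the gain for $g(\cdot/t)$ up to $o(1)$, which is all that Section~\ref{sct:two} uses. Since Lemma~\ref{lem:quad} holds for all weights at once, Theorem~\ref{thm:bound} still applies.

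The results concern global minimizers. They do not limit iterative methods that stop at a local minimizer, which may recover the subspace better. They also do not cover entrywise losses or losses that vary arbitrarily with the dimension. Natural next steps are bounds at finite sample sizes, non-Gaussian noise, and subspaces of higher dimension, where some fitted directions may follow samples while others follow the signal.

\end{document}
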